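# Sharp Thresholds for Gradient Explosion in Smooth Reparameterization Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz-based variance bounds for reparameterization (RP) policy gradients grow exponentially with the unroll length $h$. We show that explosion is controlled by a quantity that involves no derivatives: the *dispersion* $D$, the expected cumulative Huber loss between a rollout and a reference path. For tracking rewards, $D$ is the regret up to a constant.

We assume a fixed initial state, bounded first and second derivatives, and Gaussian noise of small scale $\sigma$ that reaches every state direction within a bounded number of steps. We assume no stability. For every policy, we prove the following.

- The expected log-norm of the RP gradient is at most $O(D/\sigma)$ plus a logarithmic term.
- The end-to-end Jacobian has a negative expected growth rate when $D/h\lesssim\sigma^{3/2}$.
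- The gradient variance is polynomial when $D\lesssim\sigma/\sqrt h$.
- The gradient is polynomial with high probability when the dispersion at every step is $\lesssim\sigma^{4/3}/\log^{1/3}h$.

Examples show that the first three statements are sharp up to constants, and that the exponent $4/3$ is sharp. For $\sigma\lesssim h^{-3/2}$, a low-dispersion initial policy and a model of inverse-polynomial accuracy, we deduce that RP ascent with a dispersion penalty reaches an approximate stationary point in polynomial time, without spectral normalization.

## 1 Introduction

Policy gradient methods rely mainly on two estimators. The likelihood ratio (LR) estimator needs only sampled returns (Williams, 1992). The reparameterization (RP) estimator backpropagates through a simulator or a learned model (Heess et al., 2015). On long unrolls, its variance can be exponentially large (Parmas et al., 2018; Metz et al., 2021).

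Our starting point is the manuscript *Model-Based Reparameterization Policy Gradient Methods*, a later version of which is Zhang et al. (2023). It bounds the gradient variance and bias by powers of the Lipschitz constants of the model and the policy, with exponents linear in $h$. It then recommends spectral normalization, which forces both constants to be at most one.

This leaves open which policies actually have exploding gradients. An accurate model of an unstable plant is expansive, and a policy that balances it may need a large gain. The Lipschitz bounds are then exponential for good and bad policies alike. Yet landscapes have been seen to become smooth as a policy learns its task (Wang et al., 2024). In linear-quadratic control, low cost implies closed-loop stability (Fazel et al., 2018). For nonlinear systems no such implication is evident, because a policy can be chaotic inside a narrow tube at almost no cost.

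We determine how well a policy must perform before its gradient cannot explode. The results assume a fixed initial state, bounded first and second derivatives, and small Gaussian noise that excites the whole state. Our contributions are as follows.

- We build a norm from the distribution of the policy's own rollouts. In this norm, backpropagation along *every* trajectory satisfies a Lyapunov inequality, with an error controlled by the dispersion.
- We replace the exponent $h$ by $D/\sigma$ in the expected log-norm of the gradient. With $\delta=D/h$, the expected growth rate of the end-to-end Jacobian is at most $C\delta/\sigma-c\sigma^2/\delta$, up to a logarithmic boundary term. The constants do not depend on $h$.
- We prove a reverse Poincaré inequality that holds with high probability at low dispersion. It gives gradient variance $O(h^2D/\sigma^2)$ when $D\le c\sigma/\sqrt h$.
- We give examples at each of the thresholds $\sigma^{3/2}$, $\sigma/\sqrt h$ and $\sigma^{4/3}$.
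- For $\sigma\lesssim h^{-3/2}$ and an accurate model, we prove polynomial-time convergence to approximate stationarity. This holds from a low-dispersion policy when a dispersion penalty is used, and from a low-regret policy without one when the reward has a margin.

Section 2 gives the setting and Section 3 defines dispersion. Section 4 states the results, and Section 5 discusses earlier work. All proofs are in Appendix A.

## 2 Background

**Reinforcement Learning.** From a fixed state $s_0$, a rollout of length $h$ follows
$$a_t=\pi_t(s_t;\theta)+\sigma\varsigma_t,\qquad s_{t+1}=f_t(s_t,a_t,\sigma\xi_t).$$
States, actions and parameters range over Euclidean spaces, and the $\varsigma_t,\xi_t$ are independent standard Gaussian vectors. The transition $f_t$ may be a simulator or a learned model, and it may ignore $\xi_t$. The return and the objective are
$$R=\sum_{t<h}r_t(s_t,a_t)+r_h(s_h),\qquad J(\theta)=\mathbb E[R].$$
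Discounting can be absorbed into $r_t$. Taking $r_h$ to be a fixed critic gives an $h$-step model value expansion.

Let $J^*$ be the supremum of $R$ over all actions and noise values. For deterministic transitions this is the optimal value. The *regret* is $\Delta(\theta)=J^*-J(\theta)$.

**Reparameterization Gradient.** The RP gradient is $g=\nabla_\theta R$, computed with the noise $z_t=\sigma(\varsigma_t,\xi_t)$ held fixed. It is built from the closed-loop Jacobians
$$\Phi_{t,u}=\partial s_u/\partial s_t,\qquad 0\le t\le u\le h,$$
which differentiate through both the transition and the policy.

## 3 Dispersion of Rollouts

### 3.1 Dispersion and Regret

Let $\omega(v)=\sqrt{1+\|v\|^2}-1$ be the smooth Huber loss. It is convex, and both $\omega$ and $\sqrt\omega$ are $1$-Lipschitz. It satisfies
$$\tfrac13\min\{\|v\|^2,\|v\|\}\le\omega(v)\le\min\{\|v\|^2,\|v\|\},\qquad \omega(\lambda v)\le\max\{\lambda,\lambda^2\}\,\omega(v)\quad(\lambda\ge0).\tag{3.1}$$
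Also $\omega(v+v')\le2\omega(v)+2\omega(v')$, and $\omega$ is subadditive over blocks of coordinates.

Fix any deterministic reference path $\bar s$ with $\bar s_0=s_0$. The dispersion is measured by
$$\delta_t=\sigma^2+\mathbb E\,\omega(s_t-\bar s_t),\qquad D=\sum_{t=0}^h\delta_t,\qquad \delta_{\max}=\max_t\delta_t.$$

A reward has *margin constant* $K$ if, for some $\bar s$, every trajectory satisfies
$$\textstyle\sum_t\omega(s_t-\bar s_t)\le K\,(J^*-R).\tag{3.2}$$
The tracking reward $r_t=-\omega(s_t-\bar s_t)$ with a feasible reference has $K=1$.

### 3.2 A Norm for Backpropagation

For a real random variable $X$, let $\|X\|_\omega=\inf\{n>0:\mathbb E\,\omega(X/n)\le1\}$. Given two independent rollouts $s',s''$ of the current policy, define
$$N_t(y)=\big\|\langle y,\,s'_t-s''_t\rangle\big\|_\omega .$$
Thus a backpropagated vector is measured by how widely rollouts spread in its direction. Both features of $\omega$ matter. Its linear growth lets us control Taylor remainders by their first moment, and its strict convexity turns fresh noise into contraction.

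### 3.3 Algorithmic Framework

Let $S(\theta)=\sum_t\mathbb E\,\omega(s'_t-s''_t)$ and $J_\lambda=J-\lambda S$ for $\lambda\ge0$. We study the update
$$\theta\leftarrow\theta+\eta\,\widehat\nabla J_\lambda(\theta),\tag{3.3}$$
where $\widehat\nabla J_\lambda$ averages pathwise gradients over a batch of independent pairs of rollouts in a model $\widehat f$. For $\lambda=0$, this is the derivatives-on-predictions update of Zhang et al. (2023).

## 4 Main Results

The following two assumptions are in force throughout.

**Assumption 4.1** (Smooth Functions). The maps $f_t,r_t,\pi_t$ are $C^2$ in all their arguments. Their first and second derivatives have operator norm at most $L$.

**Assumption 4.2** (Excitation). There is an integer $m\ge1$ such that, for every $t\le h-m$, the Jacobian $\mathcal C$ of $s_{t+m}$ with respect to the open-loop inputs $(a_i,\sigma\xi_i)_{t\le i<t+m}$ satisfies $\mathcal C\mathcal C^\top\succeq L^{-2}I$ at all states and inputs.

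Assumption 4.2 holds with $m=1$ for additive transition noise. For deterministic transitions it is uniform controllability of the linearization, which allows underactuation.

Positive constants $c,C,\sigma_0$ depend only on $L$, $m$ and the state, action and noise dimensions. They may be exponential in $m$. They do not depend on $h$, $\sigma$, $\theta$ or the number of parameters. We assume $\sigma\le\sigma_0\le1$ and $h\ge4m$.

For a given rollout, put
$$e_t=\omega(s_t-\bar s_t)+\sum_{t\le i<\min\{t+m,h\}}\|z_i\|^2,\qquad b_t=\delta_t+\sqrt{\delta_te_t}.$$
Note that $\mathbb E e_t\le C\delta_t$. Also put $\rho_t=\max\{2\sqrt{\delta_t},4\delta_t\}$.

**Proposition 4.3** (Pathwise Lyapunov Inequality). For $t\ge m$ and all $y$,
$$c\sigma\|y\|\le N_t(y)\le\rho_t\|y\|.\tag{4.1}$$
For every rollout, every $0\le t\le h-m$ and all $y$,
$$N_t(\Phi_{t,t+m}^\top y)^2+c\sigma^2\|y\|^2\le\big(N_{t+m}(y)+Cb_t\|y\|\big)^2.\tag{4.2}$$
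Moreover, if (3.2) holds for the chosen reference path, then $D\le CK\Delta(\theta)$.

By the last statement, each bound below in terms of $D$ becomes a bound in terms of regret whenever the reward has a margin.

**Theorem 4.4** (Growth Rate). For every policy, every reference path and every $\delta\ge D/h$,
$$\mathbb E\log\|g\|\le\frac{CD}{\sigma}+\log\frac{Ch^2\sqrt D}{\sigma},\tag{4.3}$$
$$\mathbb E\log\|\Phi_{0,h}\|\le h\Big(\frac{C\delta}{\sigma}-\frac{c\sigma^2}{\delta}\Big)+\log\frac{C\sqrt D}{\sigma}.\tag{4.4}$$

**Remark 4.5.** On a tracking task, each additional unit of expected log-gradient costs regret of order $\sigma$. The noise alone costs order $\sigma^2$ per step, and the rate in (4.4) stays negative until the per-step regret reaches order $\sigma^{3/2}$.

A small expected logarithm does not exclude rare large gradients. The next result controls them.

**Theorem 4.6** (Gradient Variance). For every policy and every reference path, the bounds
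$$\sigma^2\sum_{t\le u}\|\Phi_{t,u}\|^2\le C\delta_u\quad\text{for all }u\le h,\qquad \|g\|^2\le\frac{Ch^2D}{\sigma^2}\tag{4.5}$$
hold except with probability at most
$$\min\Big\{2\exp\big(-c\sigma^2/D^2\big),\ \ Ch\exp\big(-c\sigma^4/\delta_{\max}^3\big)\Big\}.\tag{4.6}$$
If $D\le c\sigma/\sqrt h$ or $\delta_{\max}\le c\sigma^{4/3}h^{-1/3}$, then $\mathbb E\|g\|^2\le Ch^2D/\sigma^2$.

**Remark 4.7.** The Gaussian Poincaré inequality bounds the variance of $s_u$ by a constant times the expectation of $\sigma^2\sum_t\|\Phi_{t,u}\|^2$. The first bound in (4.5) goes in the reverse direction. If $\delta_{\max}=O(\sigma^2)$, it gives $\|g\|^2=O(h^3)$ with high probability for horizons up to $\exp(\Omega(\sigma^{-2}))$.

The thresholds are attained on the simplest plant.

**Theorem 4.8** (Sharpness). Let $f_t(s,a)=a$, $r_t=-\omega(s_t)$ and $s_0=\bar s_t=0$, so that $\Delta\le D$. There are policies satisfying Assumption 4.1 with an absolute constant $L$ and having the following properties.

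(a) In dimension one, if $2\sigma^2\le\delta\le c\sigma/\log(1/\sigma)$ and $h\delta\ge\sigma$, some policy has $D\le Ch\delta$ and
$$\mathbb E\log|g|\ge\frac{h\delta}\sigma-\log\frac C\sigma,\qquad \mathbb E\log|\Phi_{0,h}|\ge h\Big(\frac\delta\sigma-\frac{2\sigma^2}\delta\Big)-\log\frac1\sigma .$$

(b) In dimension one, if $C\log^2(1/\sigma)\le h\le\sigma^{-2}$, some policy has $D\le C(\sigma/\sqrt h+\sigma^2h)$ and $\operatorname{Var}(g)\ge e^{h/20}$.

(c) In dimension two, if $h\ge C\sigma^{-2/3}$, some policy has $\delta_{\max}\le C\sigma^{4/3}$ and $\mathbb E\log\|\Phi_{0,h}\|\ge c\sigma^{2/3}h$.

Since $D\ge\sigma^2h$, the condition $D\le c\sigma/\sqrt h$ requires $h\lesssim\sigma^{-2/3}$. In that range, (b) has $D=O(\sigma/\sqrt h)$. A constant factor in regret therefore separates polynomial variance from exponential variance.

Margins are not special to tracking rewards.

**Proposition 4.9** (Generic Margin). Let the transitions be deterministic. Set $R_w=R+\sum_{t=1}^h\langle w_t,s_t\rangle$, where $w\in\mathbb R^n$. Suppose that for each $\|w\|_\infty\le1$, some maximizer of $R_w$ has all state coordinates in $[-M,M]$, where $M\ge1$. Draw $w$ uniformly from $[-\varepsilon,\varepsilon]^n$ with $\varepsilon\le1/2$. Then, with probability at least $1-q$, the return $R_w$ satisfies (3.2) with
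$$K=O\Big(\frac{nM}{\varepsilon q}\log\frac{2n}q\Big).$$

This $K$ grows almost linearly in $h$. For such rewards, the regret thresholds therefore lose a polynomial factor.

**Corollary 4.10** (Convergence). Let $\tau=c\sigma/\sqrt h$. Suppose that $(h+1)\sigma^2\le\tau$, that $J^*<\infty$, and that one of the following holds:

(a) $\lambda=0$, the reward has margin constant $K$, and $\Delta(\theta_0)\le\tau/(4K)$;

(b) $S(\theta_0)\le\tau/2$ and $\lambda>2\Delta(\theta_0)/\tau$.

Suppose each model used satisfies Assumption 4.1 and is uniformly within $\epsilon_f$ of $f$ in value and Jacobian. For $\epsilon,q\in(0,1)$, one can take $1/\eta$, $1/\epsilon_f$, the batch size and the number of iterations polynomial in $h,1/\sigma,\lambda,\Delta(\theta_0),1/\epsilon,1/q$ so that the following holds. With probability at least $1-q$, some iterate of (3.3) started at $\theta_0$ satisfies $\|\nabla J_\lambda\|\le\epsilon$.

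**Remark 4.11.** Case (b) is an alternative to spectral normalization that leaves the model accurate. A policy with $S=O(\sigma^2h)$ pays a penalty of only $O(\sigma h^{3/2}\Delta(\theta_0))$ when $\lambda\asymp\Delta(\theta_0)/\tau$. Normalization, by contrast, can exclude every stabilizing policy. For $f(s,a)=3s+a$, every $1$-Lipschitz policy has $|\Phi_{0,h}|\ge2^h$, whereas $\pi(s)=-3s$ has $S=O(\sigma^2h)$.

## 5 Related Work

**Reparameterization Policy Gradients.** The closest result is the variance bound of Zhang et al. (2023). It contains the factor $(\tilde L_{\widehat f}\tilde L_\pi)^{4h}$, where the Lipschitz constants are truncated below at one. It needs neither second derivatives nor excitation, but it does not depend on the policy's performance.

Other work changes the estimator. Parmas et al. (2018), Suh et al. (2022) and Onoda et al. (2026) combine RP with LR. Ni (2025) damps the pathwise derivative and corrects it with a score term. Dang & Edelkamp (2026) and Yu & Ma (2026) cap gradients in humanoid control. Our bounds concern the unmodified estimator.

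**Cost and Stability.** For linear systems, the analogue of (4.2) is the covariance Lyapunov equation, which underlies Fazel et al. (2018). Perdomo et al. (2021) treat nonlinear systems near an equilibrium through their linearization. Na & Anitescu (2020) and Shin & Zavala (2021) prove decay of sensitivity at optimal trajectories under uniform second-order conditions. Pfrommer et al. (2023) give a noiseless example whose open-loop gradient is exponentially larger than its suboptimality, which shows why noise is needed here. We know of no earlier bound on nonlinear RP gradients by regret that holds for all smooth policies.

**Tools.** The norm $N_t$ is the support function of an Orlicz centroid body (Lutwak et al., 2010), taken for a probability law. We use Gaussian concentration as in Ledoux (2001). Classical lower bounds on variance (Cacoullos, 1982) control the mean of a derivative, whereas (4.5) controls its realizations. Proposition 4.9 adapts the isolation argument of Beier & Vöcking (2006) and the convexity argument of Khanin & Zhang (2012).

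## 6 Conclusion

In smooth systems excited by small Gaussian noise, the spread of a policy's rollouts limits how large its RP gradient can be, and the resulting thresholds are sharp. The analysis does not cover discontinuous contact. The convergence result gives stationarity rather than global optimality, and it assumes an accurate model rather than learning one.

## References

Anonymous. Model-based reparameterization policy gradient methods. Manuscript.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.*, 1982.

X. Dang and S. Edelkamp. Trust what repeats: Capped world-model policy gradients for humanoid motion tracking. arXiv:2611.27648, 2026.

M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

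N. Heess, G. Wayne, D. Silver, T. Lillicrap, T. Erez, and Y. Tassa. Learning continuous control policies by stochastic value gradients. *NeurIPS*, 2015.

K. Khanin and K. Zhang. Hyperbolicity of minimizers and regularity of viscosity solutions for random Hamilton–Jacobi equations. arXiv:1201.3381, 2012.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

E. Lutwak, D. Yang, and G. Zhang. Orlicz centroid bodies. *J. Differential Geom.*, 2010.

L. Metz, C. D. Freeman, S. Schoenholz, and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.

S. Na and M. Anitescu. Exponential decay in the sensitivity analysis of nonlinear dynamic programming. *SIAM J. Optim.*, 2020.

A. Ni. Path-kernel method for differentiating unstable diffusions. arXiv:2503.00718, 2025.

K. Onoda, P. Parmas, M. Yaguchi, and Y. Matsuo. Does "Do differentiable simulators give better policy gradients?" give better policy gradients? arXiv:2604.18161, 2026.

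P. Parmas, C. E. Rasmussen, J. Peters, and K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.

J. Perdomo, J. Umenberger, and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. arXiv:2110.06418, 2021.

D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu. The power of learned locally linear models for nonlinear policy optimization. arXiv:2305.09619, 2023.

S. Shin and V. Zavala. Controllability and observability imply exponential decay of sensitivity in dynamic optimization. arXiv:2101.06350, 2021.

H. J. Suh, M. Simchowitz, K. Zhang, and R. Tedrake. Do differentiable simulators give better policy gradients? arXiv:2202.00817, 2022.

T. Wang, S. Herbert, and S. Gao. Mollification effects of policy gradient methods. arXiv:2405.17832, 2024.

R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

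H. Yu and Y. Ma. Taming first-order gradients in differentiable world models for agile humanoid control. arXiv:2612.05318, 2026.

S. Zhang, B. Liu, Z. Wang, and T. Zhao. Model-based reparameterization policy gradient methods: Theory and practical algorithms. arXiv:2310.19927, 2023.

## A Proofs

### A.1 Proof of Proposition 4.3

*Proof.* Write $s_{t+m}=G(x)$, where $x=(s_t,z_t,\dots,z_{t+m-1})$. The first and second derivatives of $G$ are bounded by $C$.

The noise Jacobian of $G$ is $B=\mathcal CU$, where $U$ is the Jacobian of the open-loop inputs with respect to the noise. Since $\sigma\varsigma_i=a_i-\pi_i(s_i;\theta)$, the matrix $U$ is invertible and $\|U^{-1}\|\le C$. Hence, at every $x$,
$$\|B^\top y\|\ge c\|y\|.\tag{A.1}$$

*Norm bounds.* We have $\mathbb E\omega(s'_t-s''_t)\le4\mathbb E\omega(s_t-\bar s_t)$. By (3.1), this gives the upper bound in (4.1), even with $\mathbb E\omega(s_t-\bar s_t)$ in place of $\delta_t$.

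For the lower bound, condition on $s'_t$ and $s''_{t+m}$, and expand $G$ at zero noise. Then $\langle y,s'_{t+m}-s''_{t+m}\rangle$ is a Gaussian of standard deviation at least $c\sigma\|y\|$, plus a remainder of mean absolute value at most $C\sigma^2\|y\|$. For $\sigma\le\sigma_0$, its mean absolute value is therefore at least $c\sigma\|y\|$. Jensen's inequality gives $\|X\|_\omega\ge\mathbb E|X|/\sqrt3$, which proves (4.1).

Comparing the two bounds gives $\mathbb E\omega(s_t-\bar s_t)\ge c\sigma^2$ for $t\ge m$. Thus $D\le C\sum_t\mathbb E\omega(s_t-\bar s_t)$, and (3.2) yields $D\le CK\Delta$.

*Lyapunov inequality.* Fix the given rollout, and hence $x$. Write $\nabla G(x)=(A,B)$, so that $A=\Phi_{t,t+m}$. Expectations below are over two fresh rollouts, with corresponding vectors $x'$ and $x''$. Put $\bar x=(\bar s_t,0)$ and
$$W=G(x')-G(x'')-\nabla G(x)(x'-x'').$$
Expand $G(x')$ and $G(x'')$ at $\bar x$. By (3.1) and the derivative bounds,
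$$\|W\|\le C\omega(x'-\bar x)+C\omega(x''-\bar x)+\|\nabla G(x)-\nabla G(\bar x)\|\,\|x'-x''\|.$$
The terms satisfy
$$\mathbb E\omega(x'-\bar x)\le C\delta_t,\qquad \|\nabla G(x)-\nabla G(\bar x)\|\le C\min\{1,\sqrt{e_t}\},\qquad \mathbb E\|x'-x''\|\le C(\delta_t+\sqrt{\delta_t}).$$
Hence $\mathbb E\|W\|\le Cb_t$.

Let $y\ne0$, and define
$$X=\langle A^\top y,s'_t-s''_t\rangle,\qquad Z=\langle B^\top y,z'-z''\rangle,$$
where $z',z''$ are the noise blocks of $x',x''$. By (A.1), $Z$ is a centered Gaussian of variance at least $c\sigma^2\|y\|^2$. It is independent of $X$.

Put $n=N_{t+m}(y)$ and $\beta=\|y\|\,\mathbb E\|W\|$. Since $\omega$ is $1$-Lipschitz,
$$\mathbb E\,\omega\big((X+Z)/n\big)\le1+\beta/n.$$
Convexity then gives $\|X+Z\|_\omega\le n+\beta$. Since $\|X\|_\omega=N_t(A^\top y)$, Lemma A.1 yields (4.2). ∎

**Lemma A.1.** If $X$ is integrable and $Z\sim\mathcal N(0,v)$ is independent of $X$, then $\|X\|_\omega^2+cv\le\|X+Z\|_\omega^2$ for an absolute constant $c>0$.

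*Proof.* Assume $v>0$ and scale so that $\|X+Z\|_\omega=1$. Jensen's inequality gives $\mathbb E\omega(X)\le1$, so $\mathbb P(|X|\le3)\ge1/2$. Since $Z$ is symmetric and $\omega$ is even and convex, also $\mathbb E\omega(Z)\le1$. This forces $v\le5$.

The quantity $\omega(x+z)-\omega(x)-\omega'(x)z$ is nonnegative. It is at least $cz^2$ when $|x|\le3$ and $|z|\le\sqrt v$. Taking expectations gives $\mathbb E\omega(X)\le1-cv$, where we may take $c<1/5$. By (3.1), $\mathbb E\omega(X/\sqrt{1-cv})\le1$. ∎

### A.2 Proof of Theorem 4.4

*Proof.* For $u<m$, all $\Phi_{t,u}$ are bounded by $C$. Fix $u\ge m$ and a unit vector $y$. Put $k=\lfloor u/m\rfloor-1$ and
$$t_j=u-jm,\qquad y_j=\Phi_{t_j,u}^\top y,\qquad n_j=N_{t_j}(y_j),\qquad \beta_j=b_{t_{j+1}}.$$
For $0\le j\le k$ we have $t_j\ge m$, and (4.2) reads
$$n_{j+1}^2+c\sigma^2\|y_j\|^2\le\big(n_j+C\beta_j\|y_j\|\big)^2.\tag{A.2}$$
Every $t\le u$ lies fewer than $2m$ steps below some $t_j$ with $j\le k$. For that $j$,
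$$\|\Phi_{t,u}^\top y\|\le C\|y_j\|.\tag{A.3}$$

For $x\ge0$ and $0\le w\le1$, we have $(1+x)^2-w\le e^{3x-w}$, as one sees by treating $x\le1$ and $x>1$ separately. When $y_j\ne0$, apply this with $x=C\beta_j\|y_j\|/n_j$ and $w=c\sigma^2\|y_j\|^2/n_j^2$. By (4.1), we can shrink $c$ so that $w\le1$. Using (4.1) again,
$$n_{j+1}\le n_j\exp\big(C\beta_j/\sigma-c\sigma^2/\rho_{t_j}^2\big).\tag{A.4}$$
This also holds when $y_j=0$.

Let $\mathcal E=\sum_te_t$. By Cauchy–Schwarz, $\sum_j\beta_j\le D+\sqrt{D\mathcal E}$, and the right side has mean at most $CD$. Also $n_0\le\rho_u\le C\sqrt D\,e^{D/\sigma}$. Dropping the negative term in (A.4), and using (4.1) and (A.3), gives
$$\max_{t\le u\le h}\|\Phi_{t,u}\|\le\frac{C\sqrt D}\sigma\exp\Big(\frac{C(D+\sqrt{D\mathcal E})}\sigma\Big).$$
The chain rule gives
$$\|g\|\le C\sum_{u\le h}\sum_{t\le u}\|\Phi_{t,u}\|,\tag{A.5}$$
and (4.3) follows.

For (4.4), take $u=h$, so that $k\ge h/(2m)$, and keep the negative term. At least half of the times $t_0,\dots,t_{k-1}$ satisfy $\delta_t\le2D/k\le4m\delta$. If $\delta\le1$, then $\rho_t^2\le C\delta$ at those times, so
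$$\sum_{j<k}\sigma^2/\rho_{t_j}^2\ge ch\sigma^2/\delta.$$
This proves (4.4) for $\delta\le1$. If $\delta>1$, then $\sigma^2/\delta\le\delta/\sigma$, and enlarging $C$ suffices. ∎

### A.3 Proof of Theorem 4.6

*Proof.* Regard the rollout as a function of the standard Gaussian vector $z/\sigma$. We use Gaussian concentration: an $\ell$-Lipschitz function exceeds its mean, or its median, by $x$ with probability at most $e^{-x^2/(2\ell^2)}$.

We also use the following fact, which is seen by restricting to segments. A continuous function that is locally $\ell$-Lipschitz on an open set, and constant off that set, is $\ell$-Lipschitz.

Call the first bound of (4.5) at index $u$ property $(P_u)$. It is automatic for $u<m$. For $u\ge m$ and $\delta_u\le1$, it follows once
$$\sigma^2\sum_{j\le k}\|y_j\|^2\le Cn_0^2\tag{A.6}$$
holds for all unit $y$. Indeed, use $n_0^2\le16\delta_u$ and (A.3), and sum over a basis.

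Where $(P_u)$ holds, the derivative of $s_u$ with respect to $z/\sigma$ has norm at most $C\sqrt{\delta_u}$. So $\sqrt{e_u}$ is locally $C\sqrt{\delta_u}$-Lipschitz on any open set where $(P_u)$ holds.

*First bound in (4.6).* We may assume that $D/\sigma$ is below a small constant, since otherwise the bound is trivial. On the set $\{\mathcal E<\sigma^2/D\}$ we have $\sum_j\beta_j\le2\sigma$. By (4.1), the right side of (A.2) is at most $n_j^2e^{C\beta_j/\sigma}$. Multiply (A.2) by $\exp(-C\sum_{i\le j}\beta_i/\sigma)$ and sum over $j$. The sum telescopes and gives (A.6).

Hence $\min\{\sqrt{\mathcal E},\sigma/\sqrt D\}$ is $C\sqrt D$-Lipschitz. Its mean is at most $C\sqrt D$, so
$$\mathbb P(\mathcal E\ge\sigma^2/D)\le\exp(-c\sigma^2/D^2).$$

*Second bound in (4.6).* Write $\delta=\delta_{\max}$, and let $r=\kappa\sigma^2/\delta$ for a small constant $\kappa$. We may assume that $\sigma^4/\delta^3$ exceeds a large constant. Then $\delta\le1$, and $r/\sqrt\delta$ is large.

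Suppose $e_i<r^2$ for all $i\le u$. Then $\beta_j\le2\kappa\sigma^2/\sqrt\delta$. Since $n_j\le4\sqrt\delta\|y_j\|$ and $\delta\ge\sigma^2$, the right side of (A.2) is at most $n_j^2+C\kappa\sigma^2\|y_j\|^2$. For small $\kappa$, summing (A.2) gives (A.6), and hence $(P_u)$.

It follows that, for $i\le u$, the functions
$$Z_u=\min\Big\{r,\ \max_{t\le u}\sqrt{e_t}\Big\},\qquad Y_{i,u}=\min\{\sqrt{e_i},\ r-Z_u\}$$
are $\ell$-Lipschitz with $\ell=C\sqrt\delta$. Since $\mathbb EY_{i,u}\le C\sqrt\delta\le r/8$,
$$\mathbb P(Y_{i,u}\ge r/4)\le p:=\exp\big(-r^2/(128\ell^2)\big).$$
If $r/4\le Z_u\le3r/4$, then $Y_{i,u}\ge r/4$ for the maximizing index $i$. Therefore
$$\mathbb P(r/4\le Z_u\le3r/4)\le(h+1)p.\tag{A.7}$$

We may assume $(h+2)p\le1/4$, since otherwise the bound is trivial. We show by induction that $\mathbb P(Z_u\ge r/4)\le(h+2)p$, starting from $Z_{-1}=0$. The induction hypothesis and Markov's inequality give
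$$\mathbb P(Z_u\ge r/4)\le1/4+C\delta/r^2\le1/2.$$
So $Z_u$ has a median at most $r/4$, and $\mathbb P(Z_u>3r/4)\le p$. Adding (A.7) completes the induction. Since $r^2/\ell^2=c\sigma^4/\delta^3$, the case $u=h$ gives the second bound.

*The gradient.* If all $(P_u)$ hold, (A.5) and Cauchy–Schwarz give
$$\|g\|\le C\sum_u\sqrt{h\delta_u}/\sigma\le Ch\sqrt D/\sigma.$$
On every rollout, $\|g\|\le C^h$. Under either final hypothesis with $c$ small, (4.6) is at most $C^{-2h}$. The exceptional event then contributes at most $1$ to $\mathbb E\|g\|^2$. ∎

### A.4 Proof of Theorem 4.8

Here $s_{t+1}=\pi_t(s_t;\theta)+\sigma\varsigma_t$, and we evaluate at $\theta=0$. We bound the dispersion using $\omega(s)\le\|s\|^2$.

A Gaussian $Y$ with standard deviation $v$ has density modulo $\pi$ at most $1/\pi+1/(v\sqrt{2\pi})$. Since $\int_0^\pi\log|\cos y|\,dy=-\pi\log2$,
$$\mathbb E\log|\cos Y|\ge-1\ \text{ if }v\ge8,\qquad \mathbb E\log|\cos Y|\ge-2\ \text{ if }v\ge1.\tag{A.8}$$

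*Proof of (a).* Choose the integer $\ell$ with $8\le2^\ell\sqrt\sigma<16$. A *burst* consists of $\ell$ steps of $s\mapsto2s$, followed by one step of $s\mapsto\sigma\sin(s/\sqrt\sigma)$. Put $k=\lceil h\delta/\sigma\rceil$. The hypotheses give $k(\ell+1)\le h/2$. The policy has three phases:

1. $h-1-k(\ell+1)$ steps of $s\mapsto(1-\sigma^2/\delta)s$;
2. one step of $s\mapsto\sigma s/\sqrt\delta+\theta$;
3. $k$ bursts.

In the first phase, $\mathbb Es_t^2\le\delta$. Each burst starts from $\mu+\sigma\varsigma$, where $\mathbb E\mu^2\le\sigma^2$ and $\varsigma$ is independent of $\mu$. After $i$ doublings, the second moment is at most $3\cdot4^i\sigma^2$. So each burst contributes $O(\sigma)$, and $D\le Ch\delta$.

The derivative of a burst is $2^\ell\sqrt\sigma\cos Y$. Given $\mu$, the variable $Y$ is Gaussian with standard deviation at least $8$. By (A.8), the expected log-modulus of this derivative is at least $\log8-1>1$. The product $P$ of the burst derivatives therefore satisfies $\mathbb E\log|P|\ge k$. The first two phases contribute at least $-2h\sigma^2/\delta-\log(1/\sigma)$. This proves the bound on $\Phi_{0,h}$.

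Finally, $g=U-\omega'(s_h)P$, where $U$ and $P$ do not depend on the last noise variable. Given the other noise, $s_h$ is Gaussian with variance $\sigma^2$ and mean in $[-\sigma,\sigma]$. So $\omega'(s_h)$ has conditional density at most $C/\sigma$. A variable $X$ with density at most $M$ satisfies $\mathbb E\log|X-x|\ge-\log(2eM)$ for every $x$. Hence $\mathbb E\log|g|\ge k-\log(C/\sigma)$. ∎

*Proof of (b).* Fix a smooth compactly supported function $\psi$ with $\psi(s)=s^2$ for $|s|\le5$. Choose the integer $\ell\ge1$ for which $\alpha=4^\ell\sigma$ lies in $[10/\sqrt h,40/\sqrt h)$. Put
$$\ell_k=\max\{\ell-k,0\},\qquad A_k=2^{\ell_k},\qquad \alpha_k=A_k^2\sigma\le\alpha.$$
Stage $0$ applies $s\mapsto\theta$ and then $\ell_0$ doublings. Stage $k\ge1$ applies $\psi$ and then $\ell_k$ doublings. The last stage has index $n=h-1-\ell(\ell+1)/2$. Since $\ell=O(\log(1/\sigma))$, we have $n\ge h/2\ge\ell$.

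The states $y_k$ at the ends of the stages satisfy $y_n=s_h$ and
$$y_0=A_0(\theta+\sigma\chi_0),\qquad y_{k+1}=A_{k+1}\big(\psi(y_k)+\sigma\chi_{k+1}\big).$$
The $\chi_k$ are independent centered Gaussians with variances in $[1,4/3]$. Put $v_k=A_ky_k$. Whenever $|v_k|\le5$,
$$v_{k+1}=\gamma_kv_k^2+\alpha_{k+1}\chi_{k+1},\qquad \gamma_k=\begin{cases}1/4,&k<\ell,\\1,&k\ge\ell.\end{cases}\tag{A.9}$$

*Dispersion.* The event that $|\alpha_k\chi_k|\le1/4$ for all $k$ fails with probability at most $2he^{-ch}\le\sigma^2$. On this event, $|v_k|\le1/2$ for all $k$. The quantities $u_k=|y_k|/(A_k\sigma)$ then satisfy
$$u_0=|\chi_0|,\qquad 0\le\psi(y_k)\le\sigma u_k/2,\qquad u_{k+1}\le u_k/2+|\chi_{k+1}|.$$
Since $\psi$ is bounded, it follows that $\mathbb E\psi(y_k)^2\le C\sigma^2$. Stage $k$ therefore contributes at most $CA_k^2\sigma^2$ to $D$. Summing gives $D\le C(\alpha\sigma+h\sigma^2)$, as claimed.

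*Variance.* With probability at least $0.99^n$, we have $|\alpha_k\chi_k|\le0.1$ for all $1\le k\le n$. Fix such values, and solve (A.9) backward from $v_n\in[1,2]$ using positive square roots. Every $v_k$ stays in $[0.8,5]$, and $dv_{k+1}/dv_k\ge1.6\sqrt{\gamma_k}$.

So some interval $I\subset[0.8,5]$ of values of $v_0$ is mapped onto $[1,2]$ with $dv_n/dv_0\ge1.6^n2^{-\ell}$. Consequently
$$\int_I(dv_n/dv_0)^2\,dv_0\ge1.6^n2^{-\ell}.$$
On $I$, the density of $v_0=\alpha\chi_0$ is at least $ce^{-13/\alpha^2}\ge ce^{-0.13h}$. Since $P:=\partial s_h/\partial\theta=4^\ell\,dv_n/dv_0$,
$$\mathbb EP^2\ge c\,(1.58)^{h/2}e^{-0.13h}\ge ce^{0.09h}.$$

As in (a), $g=U-\omega'(s_h)P$, where $U$ and $P$ do not depend on the last noise variable. Given the other noise, $\omega'(s_h)$ has variance at least $c\sigma^2$, because $\psi$ is bounded. Thus $\operatorname{Var}(g)\ge c\sigma^2e^{0.09h}\ge e^{h/20}$. ∎

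*Proof of (c).* Let $A$ be a large absolute constant. Put $p=\lceil(A/\sigma)^{2/3}\rceil$ and $\rho=\sigma\sqrt p$. Then $A\le p\rho\le3A$, and $\rho\le1$ for small $\sigma$. A *period* consists of $p$ steps of
$$(x,y)\mapsto\big(x,\ y+\rho^2\sin(x/\rho)\big),$$
followed by one step of $(x,y)\mapsto(y,0)$. The policy begins with between $p$ and $2p$ identity steps, chosen so that whole periods fill the remaining time.

Each state coordinate is a term bounded by $p\rho^2$ plus a Gaussian of variance $O(\rho^2)$. Hence $\delta_{\max}=O(A^2\rho^2)\le C\sigma^{4/3}$.

Let $x_0,\dots,x_p$ be the first coordinates during a period. Then $W_j=(x_j-x_0)/\rho$ is a Gaussian random walk with step variance $1/p$. The period multiplies the tangent vector $(1,0)$ by
$$\rho\sum_{j<p}\cos(x_j/\rho)=p\rho\,|\varphi|\cos(x_0/\rho+\arg\varphi),\qquad \varphi=\frac1p\sum_{j<p}e^{\mathrm iW_j}.$$
The variable $x_0/\rho$ contains a Gaussian summand of variance at least one that is independent of its other summands and of $\varphi$. This summand comes from the identity steps or from the second-coordinate noise of the previous period.

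By (A.8) and Lemma A.2, the expected log-modulus of the multiplier is at least $\log A-2-C_0$. For large $A$ this is at least $1$. There are at least $c\sigma^{2/3}h$ periods, which proves the claim. ∎

**Lemma A.2.** There is an absolute constant $C_0$ such that $\mathbb E\log|\varphi|\ge-C_0$ for all $p$.

*Proof.* Write $W_j=W_j^\circ+\gamma j/p$, where $\gamma=W_p$ is standard Gaussian and independent of the bridge $W^\circ$. For fixed $W^\circ$, the function $\gamma\mapsto\varphi(\gamma)$ is entire and is bounded by $1$ on the upper half-plane.

Let $T\ge1$ be minimal such that $|W_j^\circ|\le(1+Tj/p)/4$ for all $j$. The standard line-crossing bound gives
$$\mathbb P\big(\exists j:\ |W_j|>1/4+xj/p\big)\le2e^{-x/2}.$$
Off this event, $T\le\max\{1,4(x+|W_p|)\}$. So $T$ has exponential tails, uniformly in $p$.

Under weights proportional to $e^{-Tj/p}$, the mean of $Tj/p$ is at most $1$. The weighted mean of $|e^{\mathrm iW_j^\circ}-1|$ is therefore at most $1/2$, and
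$$|\varphi(\mathrm iT)|\ge\frac1{2p}\sum_{j<p}e^{-Tj/p}\ge\frac1{4T}.$$
By subharmonicity of $\log|\varphi|$,
$$\int_{\mathbb R}-\log|\varphi(x)|\,\frac{T\,dx}{\pi(x^2+T^2)}\le\log(4T).$$
The integrand is nonnegative, and the standard Gaussian density is at most $CT$ times this Poisson kernel. Hence $\mathbb E[-\log|\varphi|]\le C\,\mathbb E[T\log(4T)]\le C_0$. ∎

### A.5 Proof of Proposition 4.9

*Proof.* Freeze all coordinates of $w$ except the $j$-th, and let $\phi(w_j)=\max R_w$. This function is convex on $[-1,1]$ and has a subgradient in $[-M,M]$ at every point. The measure $\mu=\phi''$ on $(-1,1)$ therefore has mass at most $2M$. Define
$$K_j=\max\Big\{2,\ \sup_{0<b\le1/2}\mu\big((w_j-b,w_j+b)\big)/b\Big\}.$$
The weak-type Hardy–Littlewood inequality gives $\mathbb P(K_j>x)\le\beta/x$ with $\beta=4M/\varepsilon$.

Let $\bar s$ be a maximizing path, and let superscript $j$ denote the state coordinate multiplied by $w_j$. When $K_j<\infty$, we have $\phi'(w_j)=\bar s^{\,j}$. For every trajectory and every $|b|\le1/2$,
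$$R_w+bs^j\le\phi(w_j+b)\le\phi(w_j)+b\bar s^{\,j}+K_jb^2/2.$$
Put $x=s^j-\bar s^{\,j}$ and take $b=\operatorname{sign}(x)\min\{|x|,1\}/K_j$. This gives $\omega(x)\le2K_j(\max R_w-R_w)$. Summing over $j$ proves (3.2) with $K=2\sum_jK_j$.

With probability at least $1-q/2$, every $K_j$ is at most $x_0=2n\beta/q$. Also $\mathbb E\min\{K_j,x_0\}\le\beta(1+\log(2n/q))$. Markov's inequality for the truncated sum completes the proof. ∎

### A.6 Proof of Corollary 4.10

*Proof.* In both cases, $J_\lambda(\theta)\ge J_\lambda(\theta_0)$ implies $S(\theta)\le\tau$. In (a), this follows from $S\le4K\Delta$. In (b), it follows from $\lambda S(\theta)\le\Delta(\theta_0)+\lambda\tau/2$.

Treat the model error as an additional parameter by setting
$$f^\alpha=f+\alpha(\widehat f-f)/\epsilon_f,\qquad 0\le\alpha\le\epsilon_f.$$
Its first and second derivatives, including those in $\alpha$, are bounded by a constant. For $\epsilon_f$ below a constant, each $f^\alpha$ satisfies Assumption 4.2 with $2L$. Write $\vartheta=(\theta,\alpha)$.

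Suppose $S(\vartheta)\le2\tau$. By Fubini's theorem, some realization of a second rollout is a reference path with $D\le3\tau$. We may therefore apply Theorem 4.6.

On the event (4.5), the chain rule bounds the first and second $\vartheta$-derivatives of every state by a polynomial in $h$ and $1/\sigma$. On every rollout they are at most $C^h$, and for small $c$ in $\tau$ the probability (4.6) compensates for this factor. Hence the first and second derivatives of the sampled versions of $J_\lambda$ and $S$ have $L^2$ norm at most some
$$P=(1+\lambda)\,\mathrm{poly}(h,1/\sigma).$$
We take $P$ larger than a suitable constant.

Now let $S(\theta,0)\le\tau$. By continuity along segments, $S\le2\tau$ within distance $\tau/P$ of $(\theta,0)$. On that neighborhood, $J_\lambda$ is $P$-smooth and its gradient has norm at most $P$. Choose
$$\epsilon_f=\frac{\min\{\tau,\epsilon/8\}}P,\qquad \eta=\frac\tau{2P^2},\qquad T=1+\Big\lceil\frac{3(\Delta(\theta_0)+\lambda\tau)}{\eta\epsilon^2}\Big\rceil,$$
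and a batch size of at least $64TP^2/(q\epsilon^2)$.

The estimator has bias at most $P\epsilon_f\le\epsilon/8$. By Chebyshev's inequality, its total error exceeds $\epsilon/4$ with conditional probability at most $q/T$. If the error is at most $\epsilon/4$ and $\|\nabla J_\lambda\|>\epsilon$, then the step has length at most $\tau/P$. It increases $J_\lambda$ by at least
$$\eta\|\nabla J_\lambda\|^2\Big(\frac34-\frac{25P\eta}{32}\Big)\ge\frac{\eta\epsilon^2}3.$$
In particular, the next iterate again has $S\le\tau$.

Since $J_\lambda\le J^*$, there cannot be $T$ such steps in a row. A union bound over the first $T$ iterations proves the claim. ∎
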